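# The Price of a Wrong Model: Sharp Approximation Ratios for Tracking Control from Real Rollouts under Lipschitz Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a learner can get to the best policy in its class when it combines real rollouts with a dynamics model that remains wrong. The cost is the squared tracking error. The model error may be arbitrarily large but is Lipschitz, and one dimensionless number $k$ measures its slope.

First, we consider deterministic dynamics, a finite set of references, any nonlinear model, and any class of policies with bounded incremental gain in that model. For $k<1$, an algorithm that can solve tracking problems in simulation approaches $\big(\frac{1+k}{1-k}\big)^2$ times the optimal cost. Its number of rollouts per reference does not depend on the horizon, the dimension, or the policy class. A learner that runs only policies of the class needs exponentially many rollouts to do better, or to obtain any constant factor when $k\ge1$.

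Second, we consider feedforward policies that are linear in their parameters, on a stable linear system with an unknown small-gain nonlinear perturbation that may have memory. Gradient descent along real rollouts, with a fixed and suitably designed backward model, approaches the factor $1+k^2$. For every such linear system, improving this factor is NP-hard even when the plant is known. Exact gradients are strictly worse: their worst-case factor is $\big(\frac{1+k^2}{1-k^2}\big)^2$ for $k<1$ and unbounded otherwise.

## 1 Introduction

A policy optimized inside a model inherits the errors of that model. Nan et al. (2025) avoid this by measuring the cost on the robot and using a learned model only for its Jacobians. Their algorithm learns accurate tracking on an excavator within hours and recovers quickly from payload changes. In simulation, it ends with a lower cost than methods that train or plan inside a learned model.

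Their analysis does not account for this tolerance to model error. It assumes a Polyak–Łojasiewicz (PL) condition, which they note cannot be verified, and it needs the gradient error to vanish. Without the PL condition, only stationarity can be shown, and they point out that stationarity says nothing about absolute performance.

In practice, the model is never exact and the policy class never contains a perfect controller. We therefore ask how much performance is lost to a model that stays wrong, and what the best way of using such a model is.

### 1.1 Contributions

We show that, with real rollouts, the loss is a multiplicative factor on the globally optimal cost in the class. We compute the best possible factor in two settings.

In the first, the model and the policy class are arbitrary. Let $\ell$ be the Lipschitz constant of the model error, and let $\gamma$ bound the gain from disturbances to tracking error when a policy runs in the model. On a finite set of references with deterministic dynamics, a dimension-free number of on-policy rollouts yields a constant factor exactly when $\gamma\ell<1/\sqrt2$. A new algorithm attains the optimal factor, given an optimizer for simulated problems (Theorems 1 and 2).

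In the second, the policy is linear in its parameters and is updated by gradient steps along real rollouts. We give a global guarantee that allows feedback policies and changing plants (Theorem 3). For the standard unstructured uncertainty sets of robust control, we compute the best backward model in closed form (Theorem 4). For feedforward policies, no efficient algorithm has a better factor unless P = NP, and exact gradients have a strictly worse one (Theorem 5).

Section 2 reviews related work. Section 3 presents the algorithms and their analysis, and Section 4 gives examples. Sections 5 and 6 discuss the results and conclude. The Appendix proves the lower bounds.

## 2 Related Work

### 2.1 Model-based RL with Inaccurate Models

Abbeel et al. (2006) correct a model with the residuals of the latest real rollout and prove approximate local optimality. Heess et al. (2015) differentiate a learned model along real trajectories. Shu et al. (2026) survey the use of different forward and backward models in differentiable simulation.

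Global guarantees for nonlinear systems usually take one of two forms. Some require a model class that contains the truth, and pay for the complexity of that class (Kakade et al. 2020; Curi et al. 2020; Muehlebach et al. 2025). Others lose an additive term in the prediction error (Ross and Bagnell 2012; Timor et al. 2026). Relative suboptimality bounds are known for the linear-quadratic regulator (Dean et al. 2020).

Our first algorithm borrows the residual offsets of Abbeel et al., the data aggregation of Ross and Bagnell, and the optimistic virtual inputs of Curi et al. We know of no earlier optimal ratio in either of our settings.

### 2.2 Online Learning for Control

Ma et al. (2024) and Lin et al. (2024) bound local regret, a measure of stationarity, for inexact models. Agarwal et al. (2019) obtain global regret bounds for known linear systems using disturbance feedback.

The relative error condition used below is a version of the tangential cone condition for Landweber iteration (Hanke et al. 1995). The short proof of Theorem 3 combines that idea with standard arguments (Cesa-Bianchi et al. 1996; Zinkevich 2003). Our contribution in this setting is the optimal backward model and the proof that its constant cannot be improved.

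### 2.3 Robust Control and Hardness of Approximation

Our uncertainty sets are those of the small-gain theorem (Zames 1966). The worst-case plants use energy-storing perturbations of the kind found in Shamma (1994) and Poolla et al. (1994). The hardness proof uses Smooth Label Cover (Guruswami et al. 2016), together with a subspace construction and decoding argument of Briët et al. (2017).

## 3 Methodology

### 3.1 Problem Formulation

An episode follows
$$x_{\tau+1}=f(x_\tau,u_\tau),\qquad \tau=0,\dots,H-1,$$
from an initial state that comes with the reference $r$. Policies are deterministic. The penalized signal $y_\tau$ is a fixed linear function of $(x_\tau,u_\tau)$, and $y_H$ is one of $x_H$. Control effort can therefore be included. The tracking error is $e=y-r$ and the cost is $g=|e|^2$, where $|\cdot|$ is the Euclidean norm of the whole sequence.

The learner has a model $\hat f$. The residuals of a real rollout are $w_\tau=x_{\tau+1}-\hat f(x_\tau,u_\tau)$. Let $T_\pi(w)$ be the tracking error of a policy $\pi$ in the simulation
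$$x_{\tau+1}=\hat f(x_\tau,u_\tau)+w_\tau .$$
If $e(\pi)$ and $w(\pi)$ come from the real rollout of $\pi$, then
$$e(\pi)=T_\pi(w(\pi)). \tag{1}$$

**Assumption 1.** The error $f-\hat f$ is an $\ell$-Lipschitz function of $y_\tau$. For every $\pi$ in the policy class $\Pi$, the map $T_\pi$ is $\gamma$-Lipschitz.

Here $\ell$ plays the role of the Jacobian error in Nan et al. (2025), and $\gamma$ that of their closed-loop sensitivity $\|(I-(A_t+B_tK_t))^{-1}\|$. The size of $f-\hat f$ is not restricted. The assumption implies
$$|w(\pi)-w(\pi')|\le\ell\,|e(\pi)-e(\pi')|. \tag{2}$$
We write $\kappa=\gamma\ell>0$. For $\kappa<1$ we set
$$k=\kappa/\sqrt{1-\kappa^2},$$
so that $k<1$ exactly when $\kappa<1/\sqrt2$.

### 3.2 Algorithms

The first algorithm works on a fixed finite set of references. A *round* runs one policy once on each of them. The vectors $e$ and $w$ are stacked over the references, so (1) and (2) continue to hold.

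> **Algorithm 1: Optimistic residual replay** (for $k<1$)
>
> Run any $\pi_0\in\Pi$ and set $(\bar w,\bar e)=(w(\pi_0),e(\pi_0))$. For $t=1,\dots,T$:
>
> 1. In simulation, find $\pi_t\in\Pi$ and a sequence $\hat w_t$ that minimize, up to an error $\iota\ge0$,
> $$\Big|T_\pi(w)+\frac{k(1-k)}{1+k^2}\,\bar e\Big|^2+\frac{1-k}{k}\,\gamma^2\,|w-\bar w|^2. \tag{3}$$
> 2. Run $\pi_t$ on the real system.
> 3. Set $(\bar w,\bar e)\leftarrow(1-\eta)(\bar w,\bar e)+\eta\,(w(\pi_t),e(\pi_t))$.

Problem (3) is again a tracking problem. Its reference is shifted against the average real error. The model is offset by the average residual, and the optimizer may change this offset at a quadratic price.

The second algorithm needs no optimizer and allows the plant and the reference to change in every episode. It uses policies $u_\tau=J_\tau\phi$, where the feature matrix $J_\tau$ is any function of the reference and the observed history. The parameter $\phi$ lies in a closed convex set $\Phi$ of diameter $D$. A *backward model* is a linear map $S$ from input sequences to sequences $y$.

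> **Algorithm 2: Gradient descent along real rollouts**
>
> In episode $t$, run $\phi_t$ and record the error $e_t$ and the stacked features $J_t$. Choose a backward model $S_t$ and set
> $$\phi_{t+1}=\operatorname{Proj}_\Phi\big(\phi_t-\eta\,J_t^\top S_t^\top e_t\big).$$

With $y=x$ and $S_t=(I-(A_t+B_tK_t))^{-1}B_t$, this is the policy update of Nan et al. (2025), with a projection and without their preconditioner.

### 3.3 Theoretical Analysis

#### 3.3.1 Arbitrary Models and Policy Classes

Define $R=\big(\frac{1+k}{1-k}\big)^2$ for $\kappa<1/\sqrt2$, and $R=\infty$ otherwise.

**Theorem 1.** *Let Assumption 1 hold with $\kappa<1/\sqrt2$, and let $0<\eta<1/R$. For every $\pi^\star\in\Pi$, Algorithm 1 satisfies*
$$\Big(\frac1R-\eta\Big)\sum_{t=1}^Tg(\pi_t)\le T\big(g(\pi^\star)+\iota\big)+\frac{g(\pi_0)+g(\pi^\star)}{\eta}. \tag{4}$$
*In particular, let $\iota=0$, $0<\varepsilon\le1$ and $\eta=\varepsilon/(5R)$. Restart the algorithm from its best policy every $\lceil\eta^{-2}\rceil$ rounds. After $j$ such runs, the best policy has cost at most*
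$$(1+\varepsilon)\,R\,g(\pi^\star)+4^{-j}g(\pi_0).$$

*Proof.* Rescale $w$ so that $\gamma=1$ and $\ell=\kappa$. Put
$$\rho=\frac{1-k}{1+k},\qquad s=\frac{2k}{1+k^2},\qquad\lambda=\frac{2\rho}{s},\qquad\beta=\rho-\rho^2 .$$
Then $\rho^2=1/R$, and direct calculation gives
$$\lambda\kappa^2=\rho k,\qquad \frac\lambda2-\rho k=\frac1s-1,\qquad 1-s=\rho^2(1+s),\qquad \beta-\rho k=\rho^2k. \tag{5}$$

For pairs $p=(w,e)$, define the indefinite quadratic form
$$Q(p)=\lambda|w|^2-\rho k|e|^2,$$
and let $Q(\cdot,\cdot)$ be its bilinear form. By (2), $Q(p-p')\le0$ whenever $p$ and $p'$ both come from real rounds.

Fix a round. Let $\bar p=(\bar w,\bar e)$ be the average at its start, $\hat p=(\hat w,\hat e)$ the simulated solution with $\hat e=T_{\pi_t}(\hat w)$, and $p=(w,e)$ the real outcome. Let $p^\star$ be the real outcome of $\pi^\star$.

*One round.* Multiplying (3) by $1-\rho k\in(0,1)$ gives $|\hat e|^2+Q(\hat p-\bar p)$, up to an additive constant. By (1), $(\pi^\star,w^\star)$ is a candidate in (3) with outcome $p^\star$. Hence
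$$|\hat e|^2+Q(\hat p-\bar p)\le|e^\star|^2+\iota+Q(p^\star-\bar p).$$
Add $Q(p-\bar p)$ to both sides. On the right,
$$Q(p^\star-\bar p)+Q(p-\bar p)=Q(p^\star-p)+2Q(p^\star-\bar p,\,p-\bar p),$$
and the first term is nonpositive. On the left, (1) and Assumption 1 give
$$|\hat w-\bar w|^2+|w-\bar w|^2\ge\tfrac12|w-\hat w|^2\ge\tfrac12|e-\hat e|^2 .$$
With $v=\hat e-\bar e$ and $\zeta=e-\bar e$, the left side is therefore at least
$$\begin{aligned}&|\bar e+v|^2+\tfrac\lambda2|\zeta-v|^2-\rho k\big(|v|^2+|\zeta|^2\big)\\&\qquad=\rho^2|\bar e+\zeta|^2+2\beta\langle\bar e,\zeta\rangle+\tfrac1s|v+s\bar e-\rho\zeta|^2+s\rho^2|\bar e|^2 .\end{aligned}$$
This identity follows from (5) by comparing the six coefficients. Dropping the last two terms yields
$$\rho^2|e|^2\le|e^\star|^2+\iota+\underbrace{2Q(p^\star-\bar p,\,p-\bar p)-2\beta\langle\bar e,\zeta\rangle}_{X}. \tag{6}$$

*Potential.* Let $V(\bar p)=Q(p^\star-\bar p)+\beta|\bar e|^2$. Step 3 changes it by
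$$-\eta X+\eta^2\big(Q(p-\bar p)+\beta|\zeta|^2\big). \tag{7}$$
The point $\bar p$ is a convex combination of earlier real outcomes. Let $\bar g\ge|\bar e|^2$ be the same combination of their costs. Jensen's inequality and (2) give
$$\lambda|w-\bar w|^2\le\rho k\big(|\zeta|^2+\bar g-|\bar e|^2\big).$$
Since $\rho k\le\beta\le1/4$, the bracket in (7) is at most
$$\rho k\big(\bar g-|\bar e|^2\big)+2\beta\big(|e|^2+|\bar e|^2\big)\le\tfrac12\big(|e|^2+\bar g\big).$$
The averaging rule gives $\sum_t\bar g_t\le g(\pi_0)/\eta+\sum_tg(\pi_t)$.

Initially $V\le\beta\,g(\pi_0)\le g(\pi_0)/4$. At all times, minimizing over $\bar e$ and using (5),
$$V\ge\beta|\bar e|^2-\rho k|e^\star-\bar e|^2\ge-\frac{\beta\rho k}{\beta-\rho k}|e^\star|^2=-(1-\rho)\,g(\pi^\star).$$
Summing (6) and using (7), we obtain
$$\rho^2\sum_tg(\pi_t)\le T\big(g(\pi^\star)+\iota\big)+\frac{g(\pi_0)/4+g(\pi^\star)}{\eta}+\eta\sum_tg(\pi_t)+\frac{g(\pi_0)}2,$$
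which implies (4).

*Restarts.* By (4), a run of length at least $\eta^{-2}$ that starts from cost $g_0$ finds a policy of cost at most
$$\frac{(1+\eta)g(\pi^\star)+\eta g_0}{\rho^2-\eta}.$$
As a function of $g_0$, this bound has slope at most $1/4$. Its fixed point is $(1+\eta)g(\pi^\star)/(\rho^2-2\eta)\le(1+\varepsilon)Rg(\pi^\star)$. ∎

Both the factor and the threshold are optimal.

**Theorem 2.** *Let $\kappa>0$ and $C<R$. There are $c>0$ and a horizon $H$ with the following property. In every sufficiently large state dimension $n$, there are a model, a policy class $\Pi$, and a single reference on which every randomized learner limited to $e^{cn}$ rollouts of policies in $\Pi$ fails. That is, for some $f$ satisfying Assumption 1 with $\gamma\ell=\kappa$, the policy it selects from $\Pi$ has cost above $C\min_\Pi g$ with probability at least $1/2$.*

The learner may refit its model in any way and use unlimited computation. The proof is in Appendix A.1.

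#### 3.3.2 Online Policy Learning

We say that a linear map $S$ has *relative error $\kappa$* for a map $F$ if, for all $d,d'$,
$$|F(d)-F(d')-S(d-d')|\le\kappa\,|F(d)-F(d')|. \tag{8}$$
Let $F_t^\phi(d)$ be the signal $y$ produced in episode $t$ by the control law $u_\tau=J_\tau\phi+d_\tau$. Let $g_t(\phi)$ be the cost of $\phi$ in that episode. Assumption 1 is not needed here.

**Theorem 3.** *Suppose $\|S_tJ_t\|\le L$ in Algorithm 2. For comparators $\phi_t^\star\in\Phi$, put $W=D^2+2D\sum_{t<T}|\phi^\star_{t+1}-\phi^\star_t|$.*

*(a) If each $S_t$ has relative error $\kappa<1$ for $F_t^{\phi_t^\star}$, then*
$$(1-\kappa^2-\eta L^2)\sum_tg_t(\phi_t)\le\sum_tg_t(\phi_t^\star)+\frac W\eta .$$

*(b) Suppose instead that, for each $t$, some linear map has relative error $\kappa<1/\sqrt2$ both for $F_t^{\phi_t^\star}$ and for $S_t$. With $\chi=1-2\kappa^2$,*
$$(\chi^2-\chi\eta L^2)\sum_tg_t(\phi_t)\le\sum_tg_t(\phi_t^\star)+\frac{\chi W}\eta .$$

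As $\eta\to0$, the two factors become $1+k^2$ and $\big(\frac{1+k^2}{1-k^2}\big)^2$.

*Proof.* Let $d=J_t(\phi_t-\phi_t^\star)$. By induction on $\tau$, the learner's rollout is the comparator's rollout with $d$ added to the input. If $e=e_t$ and $e^\star$ is the comparator's error, then
$$\Delta:=e-e^\star=F_t^{\phi_t^\star}(d)-F_t^{\phi_t^\star}(0).$$
In case (a), (8) gives
$$2\langle e,S_td\rangle\ge|e|^2+|\Delta|^2-|e^\star|^2-2\kappa|e||\Delta|\ge(1-\kappa^2)|e|^2-|e^\star|^2. \tag{9}$$
The projected step satisfies
$$|\phi_{t+1}-\phi_t^\star|^2\le|\phi_t-\phi_t^\star|^2-2\eta\langle e,S_td\rangle+\eta^2L^2|e|^2 .$$
Replacing $\phi_t^\star$ by $\phi_{t+1}^\star$ on the left adds at most $2D|\phi^\star_{t+1}-\phi^\star_t|$. Summing over $t$ proves (a).

In case (b), let $\Delta'=S_td$. The triangle inequality gives $|\Delta-\Delta'|\le\kappa(|\Delta|+|\Delta'|)$, and hence
$$2\langle\Delta,\Delta'\rangle\ge\chi\big(|\Delta|^2+|\Delta'|^2\big).$$
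This is equivalent to $|\Delta-\chi\Delta'|^2\le(1-\chi^2)|\Delta|^2$. Apply the argument for (a) to $\chi S_t$ with step size $\eta/\chi$, which produces the same iterates. ∎

#### 3.3.3 The Optimal Backward Model

We now describe the learner's prior knowledge as in robust control:
$$y=G_{yu}u+G_{yw}w,\qquad z=G_{zu}u+G_{zw}w,\qquad w=\mathcal N(z).$$
The *description* $G$ is a known, stable, finite-dimensional, linear time-invariant system with $\|G_{zw}\|_\infty<1$. To exclude trivial cases, let $G_{yw}\ne0$ and $G_{zu}\ne0$. The unknown operator $\mathcal N$ is causal and 1-Lipschitz on $\ell^2(\mathbb N)$.

By the contraction principle, each $\mathcal N$ defines a plant $F:u\mapsto y$. Let $\mathcal P(G)$ be the set of these plants. Inputs act at times $\tau<H$, and the cost counts the whole response, including its tail.

At frequency $\omega$, for complex vectors $d$ and $w$, write $Y=G_{yu}d+G_{yw}w$ and $Z=G_{zu}d+G_{zw}w$. Define
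$$a=\sup_{\omega,\;d=0,\;w\ne0}\frac{|Y|^2}{|w|^2-|Z|^2},\qquad b=\inf\big\{b':\ |Z|^2-|w|^2\le b'|Y|^2\ \text{ for all }\omega,d,w\big\}.$$
Then $0<a<\infty$ and $0<b\le\infty$. In this setting we define $k$ by
$$k^2=ab .$$
Section 4.1 shows that this agrees with the earlier definition.

**Theorem 4.** *If $b<\infty$, define the filter*
$$S_G=G_{yu}-G_{yw}\big(I+b\,G_{yw}^*G_{yw}-G_{zw}^*G_{zw}\big)^{-1}\big(b\,G_{yw}^*G_{yu}-G_{zw}^*G_{zu}\big),$$
*with its output restricted to $\tau\ge0$. It has relative error $k/\sqrt{1+k^2}$ for every plant in $\mathcal P(G)$.*

*Proof.* On $\ell^2(\mathbb Z)$, consider the quadratic form
$$\mathcal Q(d,w)=b|Y|^2+|w|^2-|Z|^2 .$$
By Parseval's identity, $\mathcal Q\ge0$ and $\mathcal Q(0,w)\ge(b+1/a)|G_{yw}w|^2$. The form is strongly convex in $w$, and its minimizer $w_d$ satisfies $S_Gd=G_{yu}d+G_{yw}w_d$. Therefore
$$\mathcal Q(d,w)=\mathcal Q(d,w_d)+\mathcal Q(0,w-w_d)\ge(b+1/a)\,|Y-S_Gd|^2 .$$
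If $(d,w,Y,Z)$ is the difference of two trajectories of one plant, then $|w|\le|Z|$, so $\mathcal Q(d,w)\le b|Y|^2$. It follows that
$$|Y-S_Gd|^2\le\frac{ab}{1+ab}\,|Y|^2 .$$
Restricting to $\tau\ge0$ can only decrease the left side. ∎

Call a policy *feedforward* if its features depend only on the command of the episode, that is, the reference and any side information. Then $F^\phi$ is a translate of $F$, so Theorem 3(a) with $S_t=S_G$ applies to every comparator.

For a fixed plant and independent, identically distributed commands, let $\mathrm{OPT}$ be the least expected cost in $\Phi$. A uniformly chosen iterate has expected cost at most
$$\frac{\mathrm{OPT}+D^2/(\eta T)}{(1+k^2)^{-1}-\eta L^2}. \tag{10}$$
Polynomially many episodes thus give $(1+k^2+\varepsilon)\mathrm{OPT}+\varepsilon$. The impulse response of $S_G$ decays exponentially. Reading only the first $H+N$ samples of $e_t$ therefore perturbs (9) by $O(e^{-cN}|d||e|)$ for some $c>0$.

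If the plant is differentiable, letting $d'\to d$ in (8) shows that $S_G$ has the same relative error for its derivatives. For $k<1$, Theorem 3(b) then gives exact gradients the factor $\big(\frac{1+k^2}{1-k^2}\big)^2$.

Both factors are sharp for every description.

**Theorem 5.** *Let $G$ be any description, with $k\in(0,\infty]$. In each part the policies are feedforward, the features are bounded, and $\Phi$ is a ball.*

*(a) For every $C<1+k^2$, there are $\varepsilon_0>0$, a horizon, a target trajectory, and one piecewise linear plant in $\mathcal P(G)$ for which the following problem is NP-hard. Given the feature matrices of $M$ equally likely commands, find $\phi$ with $|\phi|\le\sqrt M$ and cost at most $C\cdot\mathrm{OPT}+\varepsilon_0$. Achieving this in expectation in randomized polynomial time would imply NP = RP.*

*(b) For every $C<1+k^2$, there are $c,\varepsilon_0>0$ such that the following holds for all large $H$ and a suitable single command. Every learner that makes at most $e^{cH}$ experiments returns a policy of expected cost above $C\cdot\mathrm{OPT}+\varepsilon_0$ on some plant in $\mathcal P(G)$. The experiments may use arbitrary inputs and may reveal all derivatives of the plant at those inputs.*

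*(c) Let $C<\big(\frac{1+k^2}{1-k^2}\big)^2$ if $k<1$, and let $C$ be arbitrary otherwise. There are a smooth plant in $\mathcal P(G)$, a single command, and an open set of initial parameters from which exact gradient descent, with any sufficiently small step size, has cost above $C\cdot\mathrm{OPT}$ forever.*

The plant in (a) does not depend on the instance, so the algorithm may have it built in. The proofs are in Appendices A.2–A.4.

#### 3.3.4 Summary

| Setting | Method | Worst-case factor | Finite when |
|---|---|---|---|
| Any model and class under Assumption 1 | Algorithm 1 (optimal) | $\big(\frac{1+k}{1-k}\big)^2$ | $k<1$ |
| $\mathcal P(G)$, feedforward, linear in $\phi$ | Algorithm 2, exact Jacobians | $\big(\frac{1+k^2}{1-k^2}\big)^2$ | $k<1$ |
| $\mathcal P(G)$, feedforward, linear in $\phi$ | Algorithm 2 with $S_G$ (optimal) | $1+k^2$ | $k<\infty$ |

#### 3.3.5 Remarks

None of the results assumes a PL condition, exploration, or convergence of the model. If a fixed admissible comparator tracks perfectly, Theorems 1 and 3 bound the total cost over all time by a constant.

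In Theorem 3, a payload change is a change of plant and comparator. As long as the relative error condition persists, it adds only a term proportional to the displacement of the comparator, and the backward model need not be updated.

## 4 Examples

### 4.1 Lipschitz Residuals and Feedback Policies

Take $z=\ell y$ and $\gamma=\|G_{yw}\|_\infty$. Then $b=\ell^2$ and $a=\gamma^2/(1-\gamma^2\ell^2)$. Hence $k^2=\kappa^2/(1-\kappa^2)$ with $\kappa=\gamma\ell$, and $S_G=G_{yu}$ is the nominal model.

The factor $1+k^2$ extends to feedback. Let $\hat f$ be linear with input response $S$, and let each episode's model error be $\ell$-Lipschitz in $y_\tau$. Let the features be arbitrary bounded functions of the reference and the past residuals. Then
$$F^\phi(d)=r+T_\phi(w)+Sd,$$
where $w$ is the residual of that rollout. Thus $S$ has relative error $\ell\gamma(\phi)$ for $F^\phi$, where $\gamma(\phi)$ bounds the Lipschitz constant of $T_\phi$. A single run of Algorithm 2 therefore competes with every $\phi^\star$ that passes the small-gain test $\ell\gamma(\phi^\star)<1$, with limiting factor $1/(1-\ell^2\gamma(\phi^\star)^2)$.

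The backward pass of Nan et al. (2025) is covered by Theorem 3(b). Let $y=x$ and $f(x,u)=f_0(x)+Bu$ with $B$ known. Fix a stable matrix $A$ and let $\gamma=\sup_\omega\|(e^{i\omega}I-A)^{-1}\|$. Suppose that the comparator's closed-loop Jacobians lie within $\ell$ of $A$ everywhere, and that the matrices used in the backward pass do too. Then the response of $(A,B)$ has relative error $\gamma\ell$ for both maps. For $\gamma\ell<1/\sqrt2$, the guarantee holds however the model is trained.

### 4.2 An Uncertain Actuator

Let $y=P(u+\delta\,\mathcal N(u))$, where $0<\delta<1$ and $P$ is a stable scalar system without zeros on the unit circle. Then $a=\delta^2\max|P|^2$ and $b=1/((1-\delta^2)\min|P|^2)$, so
$$k^2=\frac{\delta^2}{1-\delta^2}\cdot\frac{\max|P|^2}{\min|P|^2},\qquad S_G=\frac{P}{1+b\,\delta^2|P|^2}.$$
The optimal backward pass is a regularized inverse of $P$. In general $S_G$ is noncausal, so it is not the linearization of any dynamics model.

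For $P=1$, consider the plant $y=u+\delta|u|$ with equally likely references $\pm1$ and one free input for each. Here $\mathrm{OPT}=0$, and Algorithm 2 has bounded total cost. Optimizing inside any model $y=\hat su$ gives the inputs $\pm1/\hat s$. Their real cost is at least $\delta^2/(1+\delta^2)$, however $\hat s$ is fitted. Training inside the model therefore has no finite factor.

## 5 Discussion

### 5.1 Model Accuracy and Policy Quality

Theorem 5 separates two uses of a model. For prediction, the true plant is the best model. For the backward pass, it has a worse guarantee than the fixed filter $S_G$. The true Jacobian describes the plant at one input, whereas $S_G$ approximates every secant, including the one that leads to the best policy. At $k=1$, exact gradients have no finite guarantee, while $S_G$ gives the factor 2.

### 5.2 Limitations

All factors are worst-case values for quadratic costs, and a particular robot may be much easier. Bounds on the model error are assumed and are not estimated from data.

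Algorithm 1 requires repeatable dynamics, a finite set of references, and an optimizer for the generally nonconvex problem (3). Theorem 2 concerns learners whose experiments are policies in $\Pi$.

Algorithm 2 requires a policy that is linear in its parameters, such as the last layer of a network. In Theorem 5, the returned policy must belong to the class, and the perturbation has memory. Knowing that the perturbation is memoryless or structured may permit a better factor.

## 6 Conclusion

With real rollouts, a Lipschitz model error costs a multiplicative factor on the best achievable tracking cost. We determined this factor for arbitrary policy classes with bounded gain, and for linearly parameterized feedforward policies under unstructured uncertainty. In the second case, backpropagation along real rollouts is optimal among efficient methods unless P = NP, provided the backward model is designed for that purpose. Structured uncertainty and a version of Algorithm 1 for stochastic dynamics remain open.

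## Appendix

### A.1 Proof of Theorem 2

We may assume $\kappa\le1/\sqrt2$. Choose $0<q<k$ with $\big(\frac{1+q}{1-q}\big)^2>C$, and put $\sigma=q/(1+q)<\kappa$.

Fix a unit vector $\nu\in\mathbb R^n$. For each $\varepsilon>0$, there are $M\ge e^{c'n}$ unit vectors $\xi_i\perp\nu$ with $|\langle\xi_i,\xi_j\rangle|\le\varepsilon$ for $i\ne j$, where $c'>0$ depends only on $\varepsilon$. Normalized random sign vectors have this property by Hoeffding's inequality.

Take $\hat f(x,u)=u$, $y=x$, $r=0$ and $x_0=\Lambda\nu$. Policy $i$ applies the constant input $\xi_i$, so $\gamma=1$. Under the dynamics $f(x,u)=u+\sigma x$, it visits the states
$$x_\tau=(1+q)(1-\sigma^\tau)\,\xi_i+\Lambda\sigma^\tau\nu .$$
Let $X_j$ be the set of states visited by the policies $i\ne j$. Every $x\in X_j$ satisfies
$$|\langle x,\xi_j\rangle|\le2\varepsilon,\qquad|x|^2\ge\frac{(1+q)^2\Lambda^2}{\Lambda^2+(1+q)^2}.$$

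Define $h_j(x)=\sigma x$ on $X_j$, and $h_j((1-q)\xi_j)=-q\xi_j$. For $x\in X_j$,
$$\kappa^2|x-(1-q)\xi_j|^2-|\sigma x+q\xi_j|^2=(\kappa^2-\sigma^2)|x|^2+\kappa^2(1-q)^2-q^2+O(\varepsilon).$$
The main term increases with $|x|$. At $|x|=1+q$ it equals $2(\kappa^2(1+q^2)-q^2)$, which is positive because $q<k$. Thus $h_j$ is $\kappa$-Lipschitz for large $\Lambda$ and small $\varepsilon$.

By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend $h_j$ and set $f_j(x,u)=u+h_j(x)$.

Under $f_j$, each policy $i\ne j$ has the trajectory above and cost $H(1+q)^2+O(1)$. Policy $j$ iterates a contraction with fixed point $(1-q)\xi_j$ and has cost $H(1-q)^2+O(1)$. The constants do not depend on $n$, so the ratio exceeds $C$ for a fixed large $H$.

Draw $j$ uniformly. Until the learner runs policy $j$, its observations are those produced by $u+\sigma x$. With $N$ rollouts, it therefore runs or returns policy $j$ with probability at most $(N+1)/M$. Taking $c<c'$ completes the proof. ∎

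### A.2 Every Description Contains All Lipschitz Graphs

**Lemma 1.** *Let $0<q<k$ and $\varepsilon>0$. There is an integer $N_1$ with the following property. For every $m$, there are a linear map $U$ from $\mathbb R^m$ to inputs supported on $[0,mN_1)$, with norm independent of $m$, and a linear map $E:\mathbb R^{m+1}\to\ell^2$. For every 1-Lipschitz $h:\mathbb R^m\to\mathbb R$ with $h(0)=0$, the set $\mathcal P(G)$ contains a plant*
$$F(u)=F_0u+h(\Sigma u)\,y_0, \tag{11}$$
*where the linear maps $F_0,\Sigma$ and the signal $y_0$ do not depend on $h$. For $|r_0|\le2$, the costs*
$$g(c)=|F(Uc)-Er_0|^2,\qquad g_0(c)=|(c,\,qh(c))-r_0|^2$$
*satisfy $|g-g_0|\le\varepsilon(1+g_0)$.*

*Proof.* The perturbation will store energy from $m$ input pulses and release it later, with an amplitude chosen by $h$. Fix $0<a'<a$ and $0<b'<b$ with $a'b'>q^2$.

*Pulses.* A pulse consists of signals $(d,w)$ supported on $[0,N)$, their responses $(y,z)$ under $G$, and levels $v_0,\dots,v_N\ge0$ with
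$$v_{\tau+1}^2=v_\tau^2+|z_\tau|^2-|w_\tau|^2 .$$
We construct two pulses, both scaled so that $|y|=1$:

- a *charging* pulse with $v_0=0$ and $v_+:=v_N>\sqrt{b'}$;
- a *discharging* pulse with $d=0$ and $v_-:=v_0<1/\sqrt{a'}$.

Suppose $G$ is driven on an interval by a real sinusoid of frequency $\omega\in(0,\pi)$. The response is the steady-state sinusoid on that interval, plus a term whose $\ell^1$ norm is bounded independently of the interval. The energy of each signal over the first $t$ steps of the interval is therefore $t/2$ times its squared complex amplitude, plus $O(1)$. The energy after the interval is $O(1)$.

For the discharging pulse, choose $(\omega,w)$ with $d=0$ and $|Y|^2>a'(|w|^2-|Z|^2)$. By continuity we may take $\omega\in(0,\pi)$. Apply this sinusoid on $[0,N)$, and let $v_0^2$ be the largest partial sum of $|w_\tau|^2-|z_\tau|^2$. For large $N$ we have $|y|^2>a'v_0^2$.

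For the charging pulse, choose $(\omega,d,w)$ with $|Z|^2-|w|^2>b'|Y|^2$. This condition is open and $G_{yw}\ne0$, so we may assume $\omega\in(0,\pi)$ and $Y\ne0$. Since $G_{zu}\ne0$, some input impulse at time 0 produces a nonzero $z$ before a time $\tau_0$. Apply that impulse with amplitude $\Lambda$, followed by the sinusoid on $[\tau_0,N)$.

Up to time $\tau_0$ we have $w=0$, so the partial sums of $|z_\tau|^2-|w_\tau|^2$ are nonnegative. Afterwards they are at least $c_0\Lambda^2-O(\Lambda+1)$ for some $c_0>0$, uniformly in $N$. Fix $\Lambda$ to make this nonnegative. For large $N$ we then have $v_N^2>b'|y|^2$.

*Realizing a pulse.* The vectors $p_\tau=(v_\tau,z_\tau)$ and $p'_\tau=(v_{\tau+1},w_\tau)$ have equal norms. Hence the map
$$(\sigma_\tau,\tilde z_\tau)\mapsto(\sigma_{\tau+1},\tilde w_\tau)=\frac{\langle p_\tau,(\sigma_\tau,\tilde z_\tau)\rangle}{|p_\tau|^2}\,p'_\tau, \tag{12}$$
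taken to be zero if $p_\tau=0$, is a linear contraction. Iterating it gives a causal linear contraction $(\sigma_0,\tilde z)\mapsto(\sigma_N,\tilde w)$ that sends $(v_0,z)$ to $(v_N,w)$.

*The perturbation.* Use $m+1$ time slots of length $N$, starting at consecutive multiples of $N_1\ge N$. Outside the slots, $\mathcal N$ ignores $z$ and outputs zero.

In each of the first $m$ slots, $\mathcal N$ runs (12) for the charging pulse from $\sigma_0=0$. Collect the final levels in $\boldsymbol\sigma\in\mathbb R^m$. In the last slot, $\mathcal N$ runs (12) for the discharging pulse from the level
$$q\,v_-\,h(\boldsymbol\sigma/v_+).$$
Since $qv_-<v_+$, this level is a 1-Lipschitz function of $\boldsymbol\sigma$. Thus $\mathcal N$ is causal and 1-Lipschitz. Everything except $h$ is linear, and $\boldsymbol\sigma$ is determined before $h$ acts. This gives (11), with $\Sigma u=\boldsymbol\sigma/v_+$.

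*The cost.* Let $Uc$ place $c_j$ times the charging input in slot $j$. Let the columns of $E$ be the $m$ shifted charging outputs and the shifted discharging output. These unit vectors decay exponentially, so $\|E^\top E-I\|\to0$ as $N_1\to\infty$, uniformly in $m$.

Superpose the pulses with amplitudes $(c,qh(c))$ to obtain signals $w^\circ$, $z^\circ$ and $y^\circ=E(c,qh(c))$. They satisfy the linear equations of $G$ with input $Uc$. Within each slot, $z^\circ$ differs from that slot's own pulse only by the tails of earlier pulses. Hence
$$|\mathcal N(z^\circ)-w^\circ|\le\varepsilon'|c|,$$
where $\varepsilon'\to0$ as $N_1\to\infty$, uniformly in $m$.

The true signal $w$ is the fixed point of a contraction with constant $\|G_{zw}\|_\infty$. Therefore
$$|F(Uc)-y^\circ|\le\frac{\|G_{yw}\|_\infty}{1-\|G_{zw}\|_\infty}\,\varepsilon'|c| .$$
Since $|c|\le\sqrt{g_0}+2$, the claim follows for large $N_1$. ∎

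### A.3 Proof of Theorem 5(a)

A Smooth Label Cover instance is a regular graph $(V,\mathcal E)$ with a map $\varpi_{e,v}:[m]\to[m']$ for each edge $e$ and endpoint $v$. A labeling $V\to[m]$ satisfies an edge if the labels of its endpoints have the same image. We use the following result (Guruswami et al. 2016; see also Briët et al. 2017).

*For all $\zeta,\vartheta>0$, there are integers $m,m'$ depending on $(\zeta,\vartheta)$, and $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances with three properties:*

1. *For each vertex $v$ and labels $i\ne j$, at most a fraction $\vartheta$ of the edges at $v$ have $\varpi_{e,v}(i)=\varpi_{e,v}(j)$.*
2. *Every preimage $\varpi_{e,v}^{-1}(j)$ has at most $t$ elements.*
3. *Every set of $\delta|V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.*

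Let $\mathcal H$ be the space of families $(c_v)_{v\in V}$ in $\mathbb R^m$ such that, for every edge $e=\{v,v'\}$ and every $j$,
$$\sum_{i\in\varpi_{e,v}^{-1}(j)}c_v(i)=\sum_{i\in\varpi_{e,v'}^{-1}(j)}c_{v'}(i). \tag{13}$$
If the instance is satisfiable, $\mathcal H$ contains a family of standard basis vectors. The next lemma treats the other case, following Briët et al. (2017).

**Lemma 2.** *For every $\varepsilon>0$, one can choose $\zeta$ and $\vartheta$ so that, in the unsatisfiable case, every $c\in\mathcal H$ has $\mathbb E_v\|c_v\|_\infty\le\varepsilon\,(\mathbb E_v|c_v|^2)^{1/2}$.*

*Proof.* Suppose $\mathbb E_v|c_v|^2=1$ and $\mathbb E_v\|c_v\|_\infty>\varepsilon$. Let $\alpha=\varepsilon/4$ and
$$V_0=\{v:\ \|c_v\|_\infty\ge\alpha,\ |c_v|\le1/\alpha\}.$$
The other vertices contribute at most $2\alpha$ to $\mathbb E_v\|c_v\|_\infty$. By the Cauchy–Schwarz inequality, $|V_0|\ge\varepsilon^2|V|/4$. Thus $V_0$ spans at least a fraction $\varepsilon^4/32$ of the edges.

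For $v\in V_0$, the set $I_v=\{i:|c_v(i)|\ge\alpha/(4t)\}$ has at most $16t^2/\alpha^4$ elements. Call an edge inside $V_0$ *good* if $\varpi_{e,v}$ is injective on $I_v$ at both endpoints. If $\vartheta\,(16t^2/\alpha^4)^2\le\varepsilon^4/64$, then at least a fraction $\varepsilon^4/64$ of all edges are good.

On a good edge, choose $i$ with $|c_v(i)|\ge\alpha$ and let $j=\varpi_{e,v}(i)$. The left side of (13) has magnitude at least $3\alpha/4$. On the right, at most one index lies in $I_{v'}$, and the others contribute at most $\alpha/4$. So some $i'$ with image $j$ has $|c_{v'}(i')|\ge\alpha/2$.

Label each $v\in V_0$ uniformly from the at most $4/\alpha^4$ indices with $|c_v(i)|\ge\alpha/2$. The expected fraction of satisfied edges is at least $\varepsilon^4\alpha^8/1024$. Choosing $\zeta$ below this number, and then $\vartheta$ as above, gives a contradiction. ∎

Choose a rational $q\in(0,k)$ with $1+q^2>C$. Apply Lemma 1 with $h=\|\cdot\|_\infty$ and $r_0=(0,1)$, so that
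$$g_0(c)=|c|^2+(1-q\|c\|_\infty)^2 .$$
The plant depends only on $G$, $q$ and $\varepsilon$. By continuity, $U$, the target, and the coefficients of $\mathcal N$ may be taken rational.

Let the commands be the vertices $v$. The policy with parameter $\phi\in\mathbb R^{V\times[m]}$ applies the input $Uc_v$, where $c$ is the orthogonal projection of $\phi$ onto $\mathcal H$. These feature matrices are bounded, rational, and computable in polynomial time.

If the instance is satisfiable, take $\phi$ to be $q/(1+q^2)$ times the family of basis vectors. Then $|\phi|\le\sqrt{|V|}$ and $\mathbb E_vg_0=1/(1+q^2)$. Otherwise, with $s^2=\mathbb E_v|c_v|^2$, Lemma 2 gives
$$\mathbb E_vg_0\ge s^2+1-2q\varepsilon s\ge1-q^2\varepsilon^2$$
for every $\phi$.

Choose $\varepsilon$ and $\varepsilon_0$ small. On a satisfiable instance, any output of cost at most $C\cdot\mathrm{OPT}+\varepsilon_0$ then has $\mathbb E_vg_0$ below $1-q^2\varepsilon^2$ by a fixed margin. Evaluating $\mathbb E_vg_0$ therefore decides the instance. If the guarantee holds only in expectation, Markov's inequality gives a test with one-sided error and constant success probability. ∎

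### A.4 Proof of Theorem 5(b) and (c)

*Part (b).* Choose $0<q<k$ with $1+q^2>C$. Apply Lemma 1 with $m=\lfloor H/N_1\rfloor$, $r_0=(0,1)$, and
$$h(c)=\frac{\big(\langle c,\xi\rangle-\varepsilon|c|-\varepsilon\big)_+}{1+\varepsilon},$$
where $\xi$ is uniform on $\{\pm m^{-1/2}\}^m$. The policies are $u=U\phi$ with $|\phi|\le1$.

At $\phi=q\xi/(1+q^2)$, the cost is $1/(1+q^2)+O(\varepsilon)$. Wherever $h(\phi)=0$, the cost is at least $1-2\varepsilon$.

Run the learner on the plant with $h\equiv0$. The vectors $\Sigma u$ from its experiments, and its output $\phi$, are independent of $\xi$. By Hoeffding's inequality, each such vector $c$ violates $\langle c,\xi\rangle\le\varepsilon|c|$ with probability at most $e^{-m\varepsilon^2/2}$.

If none violates it, then $h$ vanishes near all of them. By (11), the learner then makes the same observations and returns the same policy on the true plant. With at most $e^{m\varepsilon^2/4}$ experiments, this happens with probability tending to one. Taking $\varepsilon$ small and averaging over $\xi$ proves (b).

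*Part (c).* Choose $0<q<\min(k,1)$ with $\big(\frac{1+q^2}{1-q^2}\big)^2>C$. Take $m=1$, $\Phi=[-1,1]$, a small $\delta>0$, and
$$r_0=(-\delta,\,q\delta)+\frac{(q,1)}{\sqrt{1+q^2}} .$$
For $h(c)=|c|$, the function $g_0$ is the squared distance from $r_0$ to a point on a V-shaped curve. On the branch $c\le0$,
$$g_0(c)=1+(1+q^2)(c+\delta)^2 .$$
On $0\le c\le1$, its minimum is $\big(\frac{1-q^2}{1+q^2}\big)^2+O(\delta)$.

Apply Lemma 1 with the smooth function $h(c)=\sqrt{c^2+\varepsilon^2}-\varepsilon$, where $\varepsilon\ll\delta^2$. The plant is smooth by (11), and its cost $g$ is within $O(\varepsilon)$ of the function above. Hence $g$ is strictly smaller near $-\delta$ than at $-2\delta$ and at $0$.

For a small step size, $g$ does not increase along any gradient step. Iterates that start near $-\delta$ therefore stay in $(-2\delta,0)$, where $g\ge1-O(\varepsilon)$. For small $\delta$, this exceeds $C\cdot\mathrm{OPT}$. ∎
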